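# Exact bandwidth and dimension thresholds for smoothed penalized empirical likelihood under high-order moment and mixing conditions

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 62G20; secondary 62M10

*Keywords:* Bandwidth; High-dimensional data analysis; Oracle property; Smoothed generalized empirical likelihood; Weak dependence

## Abstract

We study smoothed penalized generalized empirical likelihood for a stationary time series of length $n$, with $r$ moment restrictions, bandwidth $h$, and $p$ parameters of which $s$ are nonzero. The existing limit theory for this estimator requires $p\le r=o(n^{1/3})$. We assume smooth moment functions, high-order moments in every direction, a high polynomial mixing rate, a minimum signal strength, and $rh\le n^{1-\varepsilon}$. For general nonlinear models we also assume $rs\le n^{1-\varepsilon}$. The dimension $p$ may be any power of $n$.

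We show that, with a suitably tuned penalty, a local minimizer recovers the support, and we expand its bias in powers of $rh/n$. For empirical likelihood with the truncated kernel and $s=o(n^{1/2})$, the centered normal limit holds for all such models if and only if $r/\sqrt n\ll h\ll n^{3/2}/r^2$. A suitable bandwidth therefore exists exactly when $r=o(n^{2/3})$. If the link function is not matched to the kernel, the exact threshold is $r=o(n^{1/2})$, whatever the bandwidth. The Bartlett kernel with its matched link reaches $r=o(n^{7/10})$, and a split-sample correction covers the whole range above. Under further identification, sparsity and tuning conditions, the local minimizer is the global one.

## 1. Introduction

Time series models in economics and finance often supply many moment restrictions on a long but sparse parameter vector. Let $(X_t)$ be strictly stationary, let $g$ take values in $\mathbb R^r$, and suppose that $\theta_0\in\Theta\subset\mathbb R^p$ has $s$ nonzero coordinates and satisfies

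$$\mathrm E\{g(X_t,\theta_0)\}=0 .$$

For fixed $r$ and $p$, generalized empirical likelihood (GEL) is efficient under serial dependence once the moment functions are smoothed over time [17]. Its leading bias was found by Newey and Smith [14] for independent data and by Anatolyev [1] for time series, where it depends on the kernel.

For diverging dimensions and independent data, see [7, 11]. Chang et al. [3] treated dependent data by blocking, under conditions that include $r^3p^2=o(n)$. Zhang et al. [19] studied smoothed GEL (SGEL) and its penalized version (SPGEL). Their main result, Theorem 3, states the oracle property under

$$r^3h_n^2n^{2/\gamma-1}\to0,\qquad r^3p^2/n\to0,\qquad r^3ph_n^2/n\to0, \tag{1}$$

where $h_n$ is the truncation lag and $\gamma$ is a moment index. They left the choice of bandwidth open.

Two features of that theorem should be noted. Its rank condition forces $p\le r$. Also, its tuning conditions $s\tau n/(rh_n)=O(1)$ and $\tau\sqrt{n/r}/h_n\to\infty$ imply $r/(ns^2)\to\infty$, which contradicts (1) when $s\ge1$. We use different tuning conditions and rely on none of its proofs.

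Other work reaches larger dimensions for different purposes. Chang et al. [5], and Chang et al. [4] for mixing data, allow exponentially large $r$ and $p$ by also penalizing the Lagrange multiplier. This discards moments, and [4] uses no smoothing, so these estimators do not aim at the efficient variance based on all $r$ restrictions. For independent data, Lin et al. [12] proved normality of jackknifed Z-estimators in dimension up to about $n^{2/3}$. Shen and Xu [16] reached a similar dimension for the empirical likelihood ratio at the true parameter.

In this paper we determine how many restrictions SPGEL tolerates, and at which bandwidths. We work in the range $rh\le n^{1-\varepsilon}$, with $p$ polynomial in $n$, under Conditions (A.1)–(A.5) below. The standardized bias turns out to be $r/\sqrt n$ times a polynomial in $rh/n$ with bounded coefficients. For $s=o(n^{1/2})$ this gives the following ranges for the centered normal limit.

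| Link and kernel | Number of restrictions | Bandwidth | Range proved sharp |
|---|---|---|---|
| Any unmatched pair | $r=o(n^{1/2})$ | any | yes |
| Empirical likelihood, truncated kernel | $r=o(n^{2/3})$ | $r/\sqrt n\ll h\ll n^{3/2}/r^2$ | yes, in $r$ and $h$ |
| Matched link, Bartlett kernel | $r=o(n^{7/10})$ | $h\asymp n^{1/10}$ | no |

Our assumptions are not nested with those of [3, 19]. We need more derivatives, faster mixing, and high moments of all linear combinations of the moment functions. Directional tail conditions of this kind also appear in [12, 16]. As in [4, 9], the main theorem concerns a local minimizer. Theorem 4 identifies it with the global minimizer under extra conditions.

The leading bias coefficient, and its cancellation for suitable kernels, go back to [1] in fixed dimension. Stochastic expansions and cumulant diagrams are classical [13]. So is the combination of subsample estimators in Section 3 [6, 15], which was used for high-dimensional functionals in [10]. What we add is control of every term, uniformly in $r$, $s$ and $h$, and the evaluation of the second bias coefficient in an example, which gives the converse at $n^{2/3}$.

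Section 2 treats SGEL and Section 3 treats SPGEL. Section 4 discusses implementation, Section 5 concludes, and the Appendix contains the proofs.

## 2. Smoothed generalized empirical likelihood

The law of $(X_t)$, the function $g$ and all dimensions may depend on $n$. We observe $X_t$ for $1-h_n\le t\le n+h_n$, so that there are $n$ complete windows. Write $g_t(\theta)=g(X_t,\theta)$ and $g_t=g_t(\theta_0)$. A bar denotes the average over $1\le t\le n$, and $\|\cdot\|$ is the Euclidean or operator norm. Define

$$m_t(\theta)=\sum_{w}\kappa(w)g_{t-w}(\theta),\qquad Q_n(\theta)=\sup_\lambda\frac1n\sum_{t=1}^n\rho\{\lambda^\top m_t(\theta)\}.$$

The link $\rho$ is concave on an open interval containing $0$, and the supremum is over those $\lambda$ for which every term is defined. We normalize $\rho(0)=0$, $\rho'(0)=1$ and $\rho''(0)=-1$. Empirical likelihood (EL), exponential tilting and continuous updating then have $\rho'''(0)=2,1,0$, respectively.

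The weights vanish for $|w|>h_n$, sum to one, and satisfy $|\kappa(w)|\le C/(1+h_n)$. Put

$$h=\Big\{\sum_w\kappa(w)^2\Big\}^{-1},\qquad \chi_n=h\sum_w\{\kappa(w)-\kappa(w-1)\}^2,\qquad c_n=1-\frac{\rho'''(0)}2h^2\sum_w\kappa(w)^3 .$$

Here $h\asymp1+h_n$ is the effective bandwidth, $\chi_n$ measures the roughness of the kernel, and $c_n$ measures the mismatch between link and kernel. Both $\chi_n$ and $c_n$ are bounded. We call the pair *unmatched* if $\liminf|c_n|>0$. The truncated kernel has equal weights, so that $h=2h_n+1$, $\chi_n=2/h$ and $c_n=1-\rho'''(0)/2$.

Let $\mathcal A$ be a set of $s\ge1$ coordinates containing the support of $\theta_0$. In this section we minimize $Q_n$ subject to $\theta_{\mathcal A^c}=0$; ordinary SGEL is the case $s=p$. Call $a\in\mathbb R^p$ *admissible* if it has at most one nonzero coordinate outside $\mathcal A$. Let

$$G=\mathrm E\nabla_{\mathcal A}g_t(\theta_0),\qquad U=h\operatorname{var}\{m_t(\theta_0)\},\qquad V=\sum_j\mathrm E(g_0g_j^\top),$$

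$$\Lambda=(G^\top U^{-1}G)^{-1}G^\top U^{-1},\qquad S=\Lambda V\Lambda^\top,\qquad e_n=\max(n^{-1/2},r/n).$$

Fix $\varepsilon\in(0,1)$ and $C_0\ge1$. **In every result, $q$ is a sufficiently large integer depending only on $\varepsilon$ and $C_0$.** The constants $C$ do not depend on $n$.

**(A.1)** The strong mixing coefficients satisfy $\alpha_X(k)\le Ck^{-q}$, and $\rho$ is $q$ times continuously differentiable near $0$.

**(A.2)** The map $g(x,\cdot)$ is $q$ times continuously differentiable on a ball $\mathcal N\subset\Theta$ of fixed radius about $\theta_0$. For $0\le k\le q$, unit $u\in\mathbb R^r$ and admissible unit $a_1,\dots,a_k$,

$$\mathrm E|u^\top\nabla^kg_t(\theta_0)[a_1,\dots,a_k]|^q\le C .$$

The eigenvalues of $U$, $V$ and $G^\top G$ lie in $[1/C,C]$.

**(A.3)** There are $\sigma_n\ge1$, $B_t=B(X_t)$ and $Z_t=Z(X_t)\in\mathbb R^p$ such that, for $0\le k\le q$ and admissible $a_1,\dots,a_k$,

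$$\sup_{\theta\in\mathcal N}\|\nabla^kg_t(\theta)[a_1,\dots,a_k]\|\le B_t\prod_{l=1}^k(\sigma_n\|a_l\|+|Z_t^\top a_l|).$$

Here $\mathrm EB_t\le n^{C_0}$, and $\mathrm E|Z_t^\top a|^q\le C$ for admissible unit $a$.

**(A.4)** $r(h+\sigma_n^2)\le Cn^{1-\varepsilon}$ and $p\le n^{C_0}$.

**(A.5)** The penalty $p_\tau$ is nondecreasing with $p_\tau(0)=0$. For some $\upsilon=\upsilon_n>0$ it is constant on $[\upsilon,\infty)$ and satisfies $p_\tau(x)\ge\tau\min(x,\upsilon)/C$. Moreover,

$$\tau\ge n^\varepsilon he_n,\qquad \min_{j\in\mathcal A}|\theta_{0j}|\ge\upsilon+n^\varepsilon e_n .$$

Condition (A.3) only controls Taylor remainders. One can take $\sigma_n=1$ for linear models, and for single-index models $g_t(\theta)=W_t\{Y_t-f(Z_t^\top\theta)\}$ in which $f$ has bounded derivatives. For a general model whose partial derivatives have envelopes with bounded $q$th moments, one can take $\sigma_n^2=s+1$, after enlarging $C_0$.

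Condition (A.5) is used only in Section 3. The SCAD [9] and minimax concave [18] penalties have the required shape with $\upsilon\asymp\tau$. Their rescaled versions $hp_{\tau/h}$ have it with $\upsilon\asymp\tau/h$.

**Theorem 1.** *Assume* (A.1)–(A.4). *With probability tending to one, $Q_n$ has a strict local minimizer $\hat\theta$ on $\{\theta_{\mathcal A^c}=0\}$ such that, for every sequence of unit vectors $a\in\mathbb R^s$,*

$$\sqrt n\,a^\top(\hat\theta-\theta_0)_{\mathcal A}=-\sqrt n\,a^\top\Lambda\bar g+\frac r{\sqrt n}\sum_{i=0}^{K-1}\Big(\frac{rh}n\Big)^ia^\top b_i+O_p\Big(\sqrt{\frac{rh}n}\Big). \tag{2}$$

*Here $K$ is fixed and $\|b_i\|\le C$. The $b_i$ are determined by the law of the process, $g$, $\kappa$ and $\rho$, and do not otherwise depend on $n$. The first one satisfies*

$$rb_0=c_n\Lambda\sum_{j,k}\mathrm E(g_0\,g_j^\top U^{-1}g_k)+O(s+r\chi_n). \tag{3}$$

*Furthermore, $\sqrt n\,a^\top S^{-1/2}\Lambda\bar g\rightsquigarrow N(0,1)$ and $\|S-(G^\top V^{-1}G)^{-1}\|=O(\chi_n)$.*

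Thus, if $\chi_n\to0$, the variance is that of optimally weighted GMM throughout the range (A.4). Only the bias can prevent the centered limit

$$\sqrt n\,a^\top S^{-1/2}(\hat\theta-\theta_0)_{\mathcal A}\rightsquigarrow N(0,1)\quad\text{for all sequences of unit vectors }a. \tag{4}$$

Two models show when it does. Let $Y_t$ be independent symmetric signs, and let $W_t\sim N(0,I_{r-1})$ be independent of one another and of the signs. Take $p=s=1$, $\Theta=\mathbb R$, $\theta_0=1$ and $g_t(\theta)=(Y_t+1-\theta,\ z_t^\top)^\top$, where

$$\text{Model I: } z_t=(1+Y_t/2)^{1/2}W_t,\qquad\text{Model II: } z_t=(W_t+Y_{t-1}W_{t-1})/\sqrt2 .$$

Both satisfy the model assumptions in (A.1)–(A.3) for every $q$, with $\sigma_n=1$ and $U=V=I$.

**Theorem 2.** *Assume* (A.1)–(A.4).

(i) *The limit* (4) *holds if $s+r(|c_n|+\chi_n+rh/n)=o(\sqrt n)$. In particular, it holds for every link, kernel and bandwidth if $r=o(\sqrt n)$.*

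(ii) *If the pair is unmatched and $r/\sqrt n\not\to0$, then* (4) *fails in Model I.*

(iii) *For EL with the truncated kernel and $s=o(\sqrt n)$, the limit* (4) *holds if*

$$\frac r{h\sqrt n}\to0\qquad\text{and}\qquad\frac{r^2h}{n^{3/2}}\to0. \tag{5}$$

*If* (5) *does not hold, then* (4) *fails in Model I or in Model II.*

The product of the two quantities in (5) is $r^3/n^2$, so (5) forces $r=o(n^{2/3})$. Conversely, $h\asymp n^{1/6}$ satisfies (5) whenever $r=o(n^{2/3})$. Too short a window leaves a bias from serial dependence. Too long a window reduces the effective sample size $n/h$, and a second bias term appears.

## 3. Smoothed penalized generalized empirical likelihood

Now let $\mathcal A=\{j:\theta_{0j}\ne0\}$ be unknown. The SPGEL criterion is $Q_n+P$, where $P(\theta)=\sum_{j=1}^pp_\tau(|\theta_j|)$.

We also consider a corrected estimator. Fix an integer $M$, and discard a bounded number of windows so that $M!$ divides $n$. For $l\le M$, cut $\{1,\dots,n\}$ into $l$ consecutive segments of equal length. On each segment, take the estimator of Theorem 1 with the same weights, and let $\hat\theta_{[l]}$ be the average of these $l$ estimators. Define

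$$\hat\theta^{(M)}=\sum_{l=1}^M(-1)^{l-1}\binom Ml\hat\theta_{[l]} .$$

**Theorem 3.** *Assume* (A.1)–(A.5).

(i) *With probability tending to one, the estimator $\hat\theta$ of Theorem 1 is a strict local minimizer of $Q_n+P$ over all $p$ coordinates, and its support is $\mathcal A$. The same holds on each segment, with the same penalty.*

(ii) *This SPGEL estimator satisfies* (2) *and every assertion of Theorem 2. In particular, for EL with the truncated kernel and $s=o(\sqrt n)$, it has the limit* (4) *in all models satisfying the assumptions if and only if* (5) *holds.*

(iii) *If $M>1/(2\varepsilon)$, then $\hat\theta^{(M)}$ has support $\mathcal A$ with probability tending to one and satisfies* (4). *This holds for every link and kernel, with no further restriction on $r$ or $s$.*

The rank condition involves only the active coordinates, so $p$ may exceed both $r$ and $n$. When $\sigma_n=1$ and $h$ grows slowly, part (iii) allows $r$ and $s$ of order $n^\beta$ for any $\beta<1$. No larger exponent is possible. Indeed, in Model I with $r>n$, the vectors $m_1(\theta),\dots,m_n(\theta)$ are almost surely linearly independent for all $\theta$, so $Q_n$ is constant.

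For the global minimizer we need one more condition.

**(A.6)** (i) For $k\le q$ and all $a_l\in\mathbb R^p$, we have $\sup_{\mathcal N}\|\nabla^kg_t(\theta)[a_1,\dots,a_k]\|\le B_t\prod_l\|a_l\|_1$. Also,

$$rs^3(s+h)\le n^{1-\varepsilon},\qquad \tau\ge n^\varepsilon h\sqrt{r/n},\qquad\upsilon\ge\tau/h .$$

(ii) Put $d_n=\min(n^{-\varepsilon}s^{-2},\ \min_{j\in\mathcal A}|\theta_{0j}|-\upsilon)$ and

$$\Theta_n=\{\theta\in\Theta:P(\theta)\le2P(\theta_0),\ \|(\theta-\theta_0)_{\mathcal A}\|_\infty\ge d_n\}.$$

There are nonrandom vectors $u(\theta)$ and numbers $\omega_n>0$, with $\omega_n^2\ge n^\varepsilon\{P(\theta_0)+rh/n\}$, such that

$$\inf_{\Theta_n}u(\theta)^\top\mathrm Eg_t(\theta)\ge\omega_n,\qquad \sup_{\Theta_n}|u(\theta)^\top\{\bar g(\theta)-\mathrm Eg_t(\theta)\}|=o_p(\omega_n),\qquad \mathrm E\sup_{\Theta_n}|u(\theta)^\top g_t(\theta)|^q\le C .$$

**Theorem 4.** *Under* (A.1)–(A.6), *with probability tending to one $\hat\theta$ is the unique global minimizer of $Q_n+P$ on $\Theta$.*

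Part (ii) of (A.6) is a quantitative form of the usual identification, uniform convergence and envelope conditions.

For an example, let $g$ be linear in $\theta\in\mathbb R^p$, let $s$ be bounded, and let the nonzero coefficients be bounded away from zero. Suppose that the columns $G_j$ of $\mathrm E\nabla g_t$ have unit length and pairwise inner products that are uniformly $o(1)$, which permits $p>n$. Use rescaled SCAD with $\tau=n^\varepsilon h\sqrt{r/n}$, and suppose $rh\le n^{1-8\varepsilon}$. On $\Theta_n$, the vector $\Delta=\theta-\theta_0$ then satisfies $\|\Delta\|_1\le C\|\Delta\|_\infty$. Let $j$ maximize $|\Delta_j|$. Condition (A.6)(ii) holds with $u(\theta)=n^{-\varepsilon}\operatorname{sign}(\Delta_j)G_j/(1+\|\Delta\|_1)$ and $\omega_n\asymp n^{-2\varepsilon}$.

Since $\varepsilon$ may be decreased, this example covers Models I and II. With that penalty, the failures in Theorem 2 are therefore failures of the global minimizer.

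## 4. Implementation issues

The following comments assume the conditions of Theorem 3 and $s=o(\sqrt n)$.

For EL with the truncated kernel, [19] borrows a bandwidth of order $n^{1/3}$ from covariance estimation [2]. This satisfies (5) exactly when $r=o(n^{7/12})$. The choice $h\asymp\sqrt{n/r}$ makes both quantities in (5) of order $r^{3/2}/n$, so it works whenever any bandwidth does.

The Bartlett weights $\kappa(w)=(h_n+1-|w|)_+/(h_n+1)^2$ have $\chi_n=O(h^{-2})$ and $h^2\sum\kappa(w)^3=9/8+O(h^{-4})$. With EL we get $c_n\to-1/8$ as $h\to\infty$, so this smoother kernel lowers the threshold to $n^{1/2}$. The Cressie–Read link with $\rho'(v)=(1+7v/9)^{-9/7}$ has $\rho'''(0)=16/9$, which gives $c_n=O(h^{-4})$. With this link and $h\asymp n^{1/10}$, Theorem 2(i) yields (4) for $r=o(n^{7/10})$.

If $\chi_n\to0$, the inverse of $h^{-1}\nabla^2_{\mathcal A}Q_n(\hat\theta)$ estimates $S$ consistently in operator norm; see (13). This provides standard errors.

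## 5. Conclusion

Under high-order moment and mixing conditions, and within the range $rh\le n^{1-\varepsilon}$, we have found the exact bandwidths at which penalized EL with the truncated kernel has the centered oracle limit. We have also found the exact threshold on $r$ for unmatched pairs. We have not optimized $q$, and we do not know whether $n^{7/10}$ is sharp for the Bartlett kernel. Growing spline bases generally violate the directional moment condition and would need a separate analysis.

## Appendix

Replacing $g$ by $U^{-1/2}g$ leaves $Q_n$ unchanged, so we take $U=I$. Put

$$N=n/h,\qquad\delta=\sqrt{r/N}=O(n^{-\varepsilon/2}),\qquad\xi_t(\theta)=\sqrt h\,m_t(\theta),\qquad\xi_t=\xi_t(\theta_0).$$

Let $\eta$ be a sufficiently small fixed multiple of $\varepsilon$. We write $X=\tilde O(x)$ if $|X|\le n^{c\eta}x$ with probability tending to one, simultaneously over all indices involved, for an absolute constant $c$. By Markov's inequality, polynomially many variables whose $2m$th moments are $O(x^{2m})$ are $\tilde O(x)$ when $m$ is large.

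Every order of moment or derivative used below is bounded in terms of $\varepsilon$ and $C_0$, and this determines $q$. The phrase "bounded moments" refers to these orders.

### A.1. Preliminary lemmas

A tensor of order $k$ is a $k$-linear form on a Euclidean space of dimension at most $3r$. Its norm is the supremum of its absolute value over unit arguments.

A sequence of random tensors $A_t$ is *regular* if $A_t$ is a fixed function of $(X_{t-h_n},\dots,X_{t+h_n})$ and $A_t[a_1,\dots,a_k]$ has bounded moments, uniformly over unit arguments.

It is *balanced* if, in addition, $A_t[a_1,\dots,a_k]=R_t+h^{-1/2}R_t'$ with the following two properties. The variable $R'_t$ has bounded moments. The variable $R_t$ is a combination, with bounded coefficients, of boundedly many products $\prod_{l=1}^iu_l^\top\xi_t$, where $\|u_l\|\le1$, $i\le k$ and $i\equiv k\pmod2$. Tensor products of balanced sequences are balanced.

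Joint cumulants of random tensors are defined argumentwise, and are again tensors.

**Lemma A.1.** (i) *The variables $u^\top\xi_t$ and $\sqrt h\,u^\top\{\nabla m_t(\theta_0)-\mathrm E\nabla g_t(\theta_0)\}a$ have bounded moments for unit $u$ and admissible unit $a$. For odd $i$ and unit $u_l$, we have $\mathrm E\prod_{l=1}^iu_l^\top\xi_{t_l}=O(h^{-1/2})$.*

(ii) *For regular $A^1,\dots,A^b$ with $b\ge2$,*

$$\operatorname{cum}(\bar A^1,\dots,\bar A^b)=N^{1-b}\Gamma+N^{-b}\Gamma'+O(n^{-q/2}),$$

*where $\Gamma$ and $\Gamma'$ are bounded and do not depend on the number of terms averaged. If the sequences are balanced and their orders have an odd sum, then $\Gamma$ and $\Gamma'$ are $O(h^{-1/2})$. The mean of a balanced sequence of odd order is also $O(h^{-1/2})$.*

(iii) *For regular sequences and any $t$, $\operatorname{cum}(A^1_t,\bar A^2,\dots,\bar A^b)=O(N^{1-b})$.*

**Proof.** Davydov's inequality [8] states that $|\operatorname{cov}(W,W')|\le8\alpha_X(k)^{1/2}(\mathrm EW^4\,\mathrm EW'^4)^{1/4}$ when $W$ and $W'$ depend on a past and a future that are $k$ steps apart.

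Let $W_1,\dots,W_b$ have bounded moments, with $W_l$ depending only on observations within distance $w$ of $t_l$. Let $R=\max t_l-\min t_l$. If $R\ge4b(w+1)$, the largest gap splits the variables into two groups separated by at least $R/(2b)$. Making the groups independent annihilates the cumulant and changes each mixed moment by $O(R^{-q/2})$. Hence

$$|\operatorname{cum}(W_1,\dots,W_b)|\le CR^{-q/2}\quad\text{if }R\ge4b(w+1), \tag{6}$$

and the cumulant is bounded in all cases.

Taking $w=0$ shows that joint cumulants of order $b\ge2$ of the variables in (i) are $O(h^{1-b/2})$. These variables are centered. Every partition of a set of odd size without singletons has a block of size at least three. This proves (i).

For (ii), let $t_1=0$ and $\gamma_{\mathbf t}=\operatorname{cum}(A^1_{t_1},\dots,A^b_{t_b})$. By stationarity, the cumulant of the averages is $n^{-b}\sum_{t_2,\dots,t_b}(n-R)_+\gamma_{\mathbf t}$. Set

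$$\Gamma=h^{1-b}\sum\gamma_{\mathbf t},\qquad\Gamma'=-h^{-b}\sum R\,\gamma_{\mathbf t}.$$

There are $O\{(1+R)^{b-2}\}$ tuples with range $R$. So (6), with $w=h_n$, bounds $\Gamma$, $\Gamma'$ and the remainder from $R>n$.

In the odd balanced case, expand $\gamma_{\mathbf t}$ into products of moments. Each product contains a factor $h^{-1/2}$ or an odd moment as in (i). Thus $\gamma_{\mathbf t}=O(h^{-1/2})$, and we use this bound for $R<4b(h_n+1)$. The assertion about means follows from (i) as well. The same summation over $b-1$ times proves (iii). □

A *network* is a multigraph of bounded size in which each vertex of degree $k$ carries a tensor of order $k$, with one argument for each incident edge end. Its value is obtained by assigning a coordinate vector to each edge, multiplying the resulting entries, and summing over assignments. Leaving one or two edge ends free gives a vector or a matrix.

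A *tree of weight $j$* is a network on a tree in which exactly $j$ vertices carry centered averages $\bar A-\mathrm EA_t$ of regular sequences. The other vertices carry bounded nonrandom tensors.

**Lemma A.2.** *Let $F$ be a tree of weight $j\ge1$.*

(i) *If $F$ is scalar, then $\{\mathrm E(F-\mathrm EF)^{2m}\}^{1/(2m)}\le CN^{-1/2}\delta^{j-1}$.*

(ii) *If $F$ is a vector or a matrix, then $\|F\|=\tilde O(\delta^j)$. If $F_1,\dots,F_k$ are vector trees of total weight $j$ and $A_t$ is regular, then $A_t[F_1,\dots,F_k]=\tilde O(\delta^j)$.*

(iii) *Let $F$ be scalar. Suppose that one vertex carries a nonrandom vector, and that every other vertex carries a nonrandom matrix, or the mean or centered average of a balanced sequence. Then*

$$\mathrm EF=\sum_{j/2\le i\le j}\beta_iN^{-i}+O(n^{-2}),\qquad|\beta_i|\le Ch^{-1/2}r^i,$$

*where the $\beta_i$ do not depend on the number of terms averaged.*

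**Proof.** First consider a nonrandom network with cycle rank $c$, that is, edges minus vertices plus components. Its absolute value is at most $(3r)^c$ times the product of the norms of its tensors. To see this, fix the coordinate vectors on the $c$ edges outside a spanning forest, and then contract the leaves one at a time. Each leaf is a vector whose length is at most the product of the norms absorbed into it.

Now take a random network with cycle rank $c$. The moment–cumulant formula writes its mean as a sum over partitions $\pi$ of the random vertices. The term for $\pi$ is the nonrandom network in which each block is merged into one vertex, carrying the joint cumulant of the block.

Put $e=\sum_{B\in\pi}(|B|-1)$, and let $f$ be the decrease in the number of components caused by merging. The merged network has cycle rank $c+e-f$. By Lemma A.1, the term for $\pi$ is bounded by

$$Cr^{c+e-f}N^{-e}=Cr^{c-f}\delta^{2e}. \tag{7}$$

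A centered average cannot form a singleton in a nonzero term. Hence $2e$ is at least the number of centered averages.

For (i), take $2m$ copies of $F$. Centering removes exactly those partitions in which some copy shares no block with another copy. So $f\ge m$, $c=0$ and $e\ge mj$. Then (7) is at most $Cr^{-m}\delta^{2mj}$, as required.

For (ii), apply (7) to $\|F\|^{2m}$ for a vector, where $c=0$, and to $\operatorname{tr}(FF^\top)^m$ for a matrix, where $c=1$. Both have mean at most $Cr\delta^{2mj}$, and we take $m$ large. The $2m$th power of $A_t[F_1,\dots,F_k]$ is a network on a tree with a central vertex carrying $A_t^{\otimes2m}$. This vertex may be a singleton, but $e\ge mj$ still holds, and Lemma A.1(iii) again gives (7).

For (iii), insert Lemma A.1(ii) into each merged network. The remainders contribute $O(r^jn^{-q/2})=O(n^{-2})$. A partition contributes only to powers $N^{-i}$ with $e\le i\le j$, with coefficients $O(r^e)$.

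It remains to gain the factor $h^{-1/2}$. The vertex carrying the nonrandom vector has degree one. Every multigraph has an even number of vertices of odd degree, so the merged network has another such vertex. That vertex does not carry a matrix. It therefore carries a mean or cumulant of balanced sequences with odd total order, and Lemma A.1(ii) supplies the factor. □

### A.2. Proof of Theorem 1

For $\phi=(\mu,\vartheta)$, put

$$v_t(\phi)=\mu^\top\xi_t(\theta_0+h^{-1/2}\vartheta),\qquad L_t(\phi)=\rho\{v_t(\phi)\}.$$

We take $\vartheta$ supported on $\mathcal A$, and $\nabla$ applied to $L_t$ means differentiation in $(\mu,\vartheta_{\mathcal A})$. To study the derivative $\partial_lL_t$ in $\vartheta_l$ for $l\notin\mathcal A$, we adjoin that one coordinate. All bounds are uniform in $l$.

Let $v_t^{(k)}$ and $L_t^{(k)}$ be the derivative tensors at $0$. The tensor $v_t^{(1)}$ is $(\xi_t,0)$. By Lemma A.1(i), $v_t^{(2)}$ is a bounded constant plus $h^{-1/2}$ times a regular tensor. For $k\ge3$, $v_t^{(k)}$ is $h^{1-k/2}$ times a regular tensor. All of these are balanced, and by the chain rule so is $L_t^{(k)}$.

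Put $T_k=\mathrm EL_t^{(k)}$ and $D_k=\bar L^{(k)}-T_k$. Then $T_1=0$ and

$$H=T_2=\begin{pmatrix}-I&G\\G^\top&0\end{pmatrix},\qquad H^{-1}=\begin{pmatrix}G\Lambda-I&\Lambda^\top\\\Lambda&(G^\top G)^{-1}\end{pmatrix}.$$

Both matrices are bounded. With all $j_l\ge1$, define recursively

$$\begin{aligned}-H\phi_j={}&\sum_{k\ge0}\frac1{k!}\sum_{j_1+\dots+j_k=j-1}D_{k+1}[\phi_{j_1},\dots,\phi_{j_k},\cdot]\\&+\sum_{k\ge2}\frac1{k!}\sum_{j_1+\dots+j_k=j}T_{k+1}[\phi_{j_1},\dots,\phi_{j_k},\cdot].\end{aligned} \tag{8}$$

By induction, $\phi_j=(\mu_j,\vartheta_j)$ is a fixed linear combination of vector trees of weight $j$. In particular,

$$\phi_1=(\bar\xi,0)-(G\Lambda\bar\xi,\Lambda\bar\xi). \tag{9}$$

Let $\tilde\phi=(\tilde\mu,\tilde\vartheta)=\phi_1+\dots+\phi_K$, $C_1=C_0+6$ and $C_2=3C_1+2$.

**Proposition A.1.** *If $K$ is large enough, then with probability tending to one $\nabla\bar L$ has a zero $\hat\phi=(\hat\mu,\hat\vartheta)$ with $\|\hat\phi-\tilde\phi\|\le n^{-C_2}$. Moreover,*

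$$v_t(\hat\phi)=\tilde O(\delta),\qquad\|\nabla^2\bar L(\hat\phi)-H\|=\tilde O(\delta), \tag{10}$$

$$\|\hat\vartheta\|_\infty+\max_{l\notin\mathcal A}|\partial_l\bar L(\hat\phi)|=\tilde O(\sqrt h\,e_n). \tag{11}$$

**Proof.** Let $\varrho=n^{-\varepsilon/3}$. Lemma A.2(ii) gives $\|\tilde\phi\|+|Z_t^\top\tilde\vartheta|=\tilde O(\delta)$. By (A.3) and (A.4), with probability tending to one we have, for all observed $t$ and admissible $a$,

$$\|\tilde\phi\|\le\varrho,\qquad h^{-1/2}(\sigma_n\|\tilde\vartheta\|+|Z_t^\top\tilde\vartheta|)\le\varrho,\qquad B_t\le n^{C_0+2},\qquad|Z_t^\top a|\le n\|a\|.$$

Consider a derivative of $v_t$ at a point of norm at most $2\varrho$, taken $k$ times in the direction $\tilde\phi$ and at most three times in unit directions. Since $v_t$ is linear in $\mu$, (A.3) shows that this derivative is

$$O(n^{C_1}\varrho^k). \tag{12}$$

The exponent $C_1$ does not depend on $k$.

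Expand $x\mapsto v_t(x\tilde\phi)$ and its derivatives at $0$ to a high fixed order. The coefficient of order $k$ is $\tilde O(\delta^k)$ by Lemma A.2(ii), and (12) makes the remainder negligible. Thus $v_t(x\tilde\phi)=\tilde O(\delta)$ on $[0,1]$, and its $k$th derivative in $x$ is at most $\varrho^k$ in absolute value for $1\le k\le K+1$. By (12), we also have $v_t=\tilde O(\delta)$ on the ball $\mathcal B$ of radius $n^{-C_2}$ about $\tilde\phi$. The derivatives of $\rho$ are therefore bounded at all these points.

Apply the chain rule, using (12) only for factors that involve a unit direction. This gives $\|\nabla^3L_t\|=O(n^{3C_1})$ on $\mathcal B$. It also shows that $\nabla\bar L(\tilde\phi)$, $\nabla^2\bar L(\tilde\phi)$ and $\partial_l\bar L(\tilde\phi)$ differ from their Taylor polynomials of degree $K$ by $O(n^{2C_1}\varrho^{K+1})$. Choose $K$ so that this is $O(n^{-C_2-1})$.

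In the polynomial for the gradient, all trees of weight at most $K$ cancel by (8). The polynomial for the Hessian is $H$ plus trees of positive weight. By Lemma A.2(ii),

$$\|\nabla\bar L(\tilde\phi)\|=O(n^{-C_2-1}),\qquad\sup_{\mathcal B}\|\nabla^2\bar L-H\|=\tilde O(\delta).$$

Hence $\phi\mapsto\phi-H^{-1}\nabla\bar L(\phi)$ is a contraction of $\mathcal B$ into itself. Its fixed point satisfies (10).

Each coordinate of $\tilde\vartheta$, and the polynomial for $\partial_l\bar L(\tilde\phi)$, is a sum of scalar trees as in Lemma A.2(iii). Their means are $O(h^{-1/2}\delta^2)=O(\sqrt h\,r/n)$. Their fluctuations are $\tilde O(N^{-1/2})$ by Lemma A.2(i). This proves (11). □

*Local minimality.* Put $\hat\theta=\theta_0+h^{-1/2}\hat\vartheta$. The $\mu$-block of the Hessian in (10) is negative definite. By the implicit function theorem, the equation $\nabla_\mu\bar L=0$ has a smooth solution for $\theta$ near $\hat\theta$ in $\mathbb R^p$. By concavity, $\lambda=\sqrt h\,\mu$ then attains the supremum defining $Q_n$. The envelope and Schur complement formulas give

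$$\nabla_{\mathcal A}Q_n(\hat\theta)=0,\qquad\|h^{-1}\nabla_{\mathcal A}^2Q_n(\hat\theta)-G^\top G\|=\tilde O(\delta),\qquad\max_{l\notin\mathcal A}|\partial_lQ_n(\hat\theta)|=\tilde O(he_n). \tag{13}$$

So $\hat\theta$ is a strict local minimizer on $\{\theta_{\mathcal A^c}=0\}$.

*The expansion.* We have $\sqrt n(\hat\theta-\theta_0)=\sqrt N\hat\vartheta$ and $\sqrt N\vartheta_1=-\sqrt n\Lambda\bar m(\theta_0)$. The vector $n\{\bar m(\theta_0)-\bar g\}$ is a sum of $O(h)$ of the $g_t$ with bounded coefficients. Replacing $\bar m(\theta_0)$ by $\bar g$ therefore costs $O_p(\sqrt{h/n})$ in the direction $a$.

For $j\ge2$, Lemma A.2(i) gives $\sqrt Na^\top(\vartheta_j-\mathrm E\vartheta_j)=O_p(\delta)$. Lemma A.2(iii) gives

$$\sum_{j=2}^K\mathrm E(a^\top\vartheta_j)=\sum_{i=1}^K\beta_i(a)N^{-i}+O(n^{-2}),$$

with $\beta_i$ linear in $a$. Setting $a^\top b_{i-1}=\sqrt h\,\beta_i(a)/r^i$ proves (2).

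*The leading coefficient.* Only $\vartheta_2$ contributes to $\beta_1$. With $\tilde a=(G^\top G)^{-1}a$ and $w=(\Lambda^\top a,\tilde a)$,

$$a^\top\vartheta_2=-D_2[w,\phi_1]-\tfrac12T_3[w,\phi_1,\phi_1].$$

Thus $\beta_1$ is a sum of two traces. By Lemma A.1(ii), each contains a matrix of norm $O(h^{-1/2})$. The second term of (9) is a bounded map of rank $s$ applied to $\bar\xi$, so dropping it changes $\beta_1$ by $O(sh^{-1/2})$. For $x\in\mathbb R^r$, and with $M_t=\nabla_{\mathcal A}m_t(\theta_0)$,

$$L_t^{(2)}[w,(x,0)]=-(a^\top\Lambda\xi_t)(x^\top\xi_t)+x^\top M_t\tilde a,$$

$$L_t^{(3)}[w,(x,0),(x,0)]=\rho'''(0)(a^\top\Lambda\xi_t)(x^\top\xi_t)^2-2(x^\top\xi_t)(x^\top M_t\tilde a).$$

Put $y_t=a^\top\Lambda g_t$, $f_t=\{\nabla_{\mathcal A}g_t(\theta_0)-G\}\tilde a$, and

$$\kappa_2(j)=h\sum_i\kappa(i)\kappa(i-j),\qquad\kappa_3(j,k)=h^2\sum_i\kappa(i)\kappa(i-j)\kappa(i-k).$$

Using $\sum\kappa(i)=1$ and $h^{-1}\sum_t\mathrm E(\xi_0\xi_t^\top)=V$, we obtain

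$$\begin{aligned}r\,a^\top b_0={}&\sum_{j,k}\Big\{\kappa_2(j)\mathrm E(y_0g_j^\top g_k)-\frac{\rho'''(0)}2\kappa_3(j,k)\mathrm E(y_0g_j^\top Vg_k)\Big\}\\&+\sum_j\mathrm E[f_0^\top\{\kappa_2(j)V-I\}g_j]+O(s).\end{aligned} \tag{14}$$

Now $1-\kappa_2(j)=(h/2)\sum_i\{\kappa(i)-\kappa(i-j)\}^2\le j^2\chi_n/2$. Likewise, the identity

$$x^3+y^3+z^3-3xyz=\tfrac12(x+y+z)\{(x-y)^2+(y-z)^2+(z-x)^2\}$$

gives $|\kappa_3(j,k)-\kappa_3(0,0)|\le C(j^2+k^2)\chi_n$.

Since $I=U=\sum_j\kappa_2(j)\mathrm E(g_0g_j^\top)$, (6) yields $\|V-I\|=O(\chi_n)$. This proves the assertion about $S$. Summing (6) over coordinates gives, for any matrix $A$,

$$|\mathrm E(y_0g_j^\top Ag_k)|\le Cr\|A\|(1+|j|+|k|)^{-q/2},\qquad|\mathrm E(f_0^\top Ag_j)|\le Cr\|A\|(1+|j|)^{-q/2}.$$

So (14) implies (3), and the sum in (3) is $O(r)$.

*Normality.* The centered sequence $a^\top S^{-1/2}\Lambda g_t$ has long-run variance one. Split its sum into blocks of length $\lfloor n^{1/2}\rfloor$, separated by gaps of length $\lfloor n^{1/4}\rfloor$. By (6), the gaps and the final incomplete block contribute variance $o(n)$, and each block sum has fourth moment $O(n)$. Making the blocks independent changes the characteristic function by $O\{\sqrt n\,\alpha_X(\lfloor n^{1/4}\rfloor)\}=o(1)$. Lyapunov's theorem completes the proof. □

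### A.3. The second bias term

**Lemma A.3.** *In Model I, take EL with the truncated kernel, and let $r,h\to\infty$ subject to* (A.4). *Then*

$$\sum_{j=2}^K\mathrm E\vartheta_j=-\{1/6+o(1)\}h^{-1/2}\delta^4 .$$

**Proof.** In this proof, write $\sqrt h\,m_t(\theta_0)=(\zeta_t,\xi_t)$, so that $\xi_t$ now denotes the last $r-1$ coordinates. Let $\mathcal I_t$ be the window about $t$, and put $\gamma=1/(2\sqrt h)$.

Given the signs, the coordinates of $(\xi_t)$ are independent centered Gaussian sequences with covariance

$$\Omega_{tt'}=h^{-1}\sum_{i\in\mathcal I_t\cap\mathcal I_{t'}}(1+Y_i/2).$$

In particular $\Omega_{tt}=1+\gamma\zeta_t$. The variable $\sqrt h(\Omega_{tt'}-\mathrm E\Omega_{tt'})$ has bounded moments, and

$$\mathrm E\Omega_{tt'}=|\mathcal I_t\cap\mathcal I_{t'}|/h,\qquad\mathrm E(\zeta_t\Omega_{t't''})=\gamma|\mathcal I_t\cap\mathcal I_{t'}\cap\mathcal I_{t''}|/h. \tag{15}$$

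*The terms of the expansion.* Recursion (8) says that $\sum_j\varsigma^j\phi_j$ solves $\mathbb M\nabla L_t=0$ as a formal power series in $\varsigma$. Here $\mathbb MA_t=\mathrm EA_t+\varsigma(\bar A-\mathrm EA_t)$ acts on Taylor coefficients.

The equation for $\vartheta$ forces the first coordinate of $\mu$ to vanish. The remaining coordinates $\nu$ satisfy $\mathbb M\{\xi_t/(1+\nu^\top\xi_t)\}=0$. This implies $\mathbb M\{1/(1+\nu^\top\xi_t)\}=1$, and hence $\vartheta=\mathbb M\{\zeta_t/(1+\nu^\top\xi_t)\}$.

Let $x=\bar\xi$. Let $A_k$ and $F_k$ be the centered averages of $\xi_t^{\otimes k}$ and $\zeta_t\xi_t^{\otimes k}$. Means that are odd in $\xi_t$ vanish, and for fixed $u$,

$$\mathrm E\{\zeta_t(u^\top\xi_t)^2\}=\gamma\|u\|^2,\quad\mathrm E\{\zeta_t(u^\top\xi_t)^4\}=6\gamma\|u\|^4,\quad\mathrm E\{\xi_t(u^\top\xi_t)^3\}=3(1+\gamma^2)\|u\|^2u .$$

Comparing powers of $\varsigma$ gives

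$$\nu_1=x,\qquad\nu_2=-A_2x,\qquad\nu_3=A_2^2x+A_3[x,x,\cdot]-3(1+\gamma^2)\|x\|^2x,$$

and

$$\begin{aligned}\vartheta_2&=-F_1^\top x+\gamma\|x\|^2,\\ \vartheta_3&=-F_1^\top\nu_2+2\gamma x^\top\nu_2+F_2[x,x],\\ \vartheta_4&=-F_1^\top\nu_3+\gamma(2x^\top\nu_3+\|\nu_2\|^2)+2F_2[x,\nu_2]-F_3[x,x,x]+6\gamma\|x\|^4 .\end{aligned}$$

By (15), $\mathrm E\vartheta_2=0$. For $j\ge5$, Lemma A.2(iii) gives $\mathrm E\vartheta_j=O(\gamma\delta^6+n^{-2})=o(\gamma\delta^4)$.

*The means of $\vartheta_3$ and $\vartheta_4$.* Each term of $\vartheta_3$ contains three centered averages, so its mean comes from their third cumulant. The mean of each term of $\vartheta_4$ is a sum over the three pairings of its four centered averages, plus a fourth cumulant. The latter is $O(\gamma\delta^6)$ by (7) and Lemma A.1(ii).

Each second or third cumulant of averages is a sum over times within $O(h)$ of one another. We evaluate its summands by Isserlis' formula, conditionally on the signs. Every closed coordinate loop gives a factor $r-1$, and there are at most two loops. Terms with fewer loops, which include all centering corrections, contribute $O(\gamma r/N^2)$. End effects contribute $O(\gamma r^2/N^3)$. Both are $o(\gamma\delta^4)$.

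To list the terms with two loops, abbreviate the times $t_1,t_2,t_3$ by $1,2,3$. Let $\langle\cdot\rangle$ denote the expectation, summed over every time other than $t_1$ with weight $1/h$. Put $J=\int_{-1}^1(1-|u|)^2du=2/3$. By (15),

$$\langle\Omega_{12}\rangle=1,\qquad\langle\zeta_1\Omega_{12}\rangle=\gamma,\qquad\langle\Omega_{12}\Omega_{23}\rangle\to1,\qquad\langle\Omega_{11}\Omega_{12}\rangle\to1,\qquad\langle\Omega_{12}^2\rangle\to J .$$

Third moments of the signs vanish, so $\mathrm E(\zeta\Omega\Omega')=\mathrm E(\zeta\Omega)\mathrm E\Omega'+\mathrm E(\zeta\Omega')\mathrm E\Omega$. Hence

$$\langle\zeta_1\Omega_{12}\Omega_{23}\rangle\sim\langle\zeta_1\Omega_{12}\Omega_{22}\rangle\sim(1+J)\gamma,$$

$$\langle\zeta_1\Omega_{12}\Omega_{13}\rangle=\langle\zeta_1\Omega_{11}\Omega_{12}\rangle=2\gamma,\qquad\langle\zeta_1\Omega_{12}^2\rangle\sim2J\gamma .$$

The first three rows below are the terms of $\vartheta_3$, and the others are those of $\vartheta_4$. Factors $\langle\Omega_{12}\rangle=1$ are omitted.

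| Term | Leading part of the mean, divided by $\delta^4$ | Limit after dividing by $\gamma$ |
|---|---|---|
| $F_1^\top A_2x$ | $\langle\zeta_1\Omega_{12}\Omega_{23}\rangle$ | $1+J$ |
| $-2\gamma x^\top A_2x$ | $-2\gamma\langle\Omega_{12}\Omega_{23}\rangle$ | $-2$ |
| $F_2[x,x]$ | $\langle\zeta_1\Omega_{12}\Omega_{13}\rangle$ | $2$ |
| $-F_1^\top A_2^2x$ | $-\langle\zeta_1\Omega_{12}\rangle\langle\Omega_{12}^2\rangle$ | $-J$ |
| $-A_3[x,x,F_1]$ | $-\langle\zeta_1\Omega_{12}\Omega_{22}\rangle-2\langle\Omega_{11}\Omega_{12}\rangle\langle\zeta_1\Omega_{12}\rangle$ | $-3-J$ |
| $3(1+\gamma^2)(x^\top x)F_1^\top x$ | $3\langle\zeta_1\Omega_{12}\rangle$ | $3$ |
| $3\gamma x^\top A_2^2x$ | $3\gamma\langle\Omega_{12}^2\rangle$ | $3J$ |
| $2\gamma A_3[x,x,x]$ | $6\gamma\langle\Omega_{11}\Omega_{12}\rangle$ | $6$ |
| $-2F_2[x,A_2x]$ | $-2\langle\zeta_1\Omega_{12}^2\rangle$ | $-4J$ |
| $-F_3[x,x,x]$ | $-3\langle\zeta_1\Omega_{11}\Omega_{12}\rangle$ | $-6$ |
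| $-6\gamma^3(x^\top x)^2$ | $-6\gamma^3$ | $0$ |

The last column sums to $1-2J=-1/3$. Since $\gamma=h^{-1/2}/2$, the lemma follows. □

### A.4. Proof of Theorem 2

By Theorem 1, (4) holds exactly when the deterministic term in (2) tends to zero for all $a$. By (3), this term is $O[\{s+r(|c_n|+\chi_n+\delta^2)\}/\sqrt n]$. Since $s\le r$, this proves (i) and the sufficiency in (iii).

In Models I and II take $a=1$, so that $y_t=-Y_t$ and $f_t=0$.

In Model I only $j=k=0$ contributes to (14), and $rb_0=-c_n(r-1)/2+O(1)$. The deterministic term is therefore $-(r/\sqrt n)\{c_n/2+O(\delta^2)\}+o(1)$. This proves (ii).

For the converse in (iii), put $\Pi_n=r/(h\sqrt n)$ and $\Pi_n'=r^2h/n^{3/2}$. Pass to a subsequence on which $\Pi_n+\Pi_n'$ is bounded away from zero and $\Pi_n'/\Pi_n=h\delta^2$ converges in $[0,\infty]$.

Suppose first that the limit is zero. In Model II, $\mathrm E(Y_0g_j^\top g_k)$ equals $(r-1)/2$ when $\{j,k\}=\{0,1\}$, and vanishes otherwise. Also,

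$$\kappa_2(0)=1,\qquad\kappa_2(1)=\kappa_3(0,1)=\kappa_3(1,0)=1-1/h .$$

So (14) gives $rb_0=-(r-1)/(2h)+O(1)$. The deterministic term is $-\Pi_n/2+O(\Pi_n')+o(1)$, which stays away from zero.

Suppose next that the limit is positive. Then $h\to\infty$, and $\Pi_n'=\delta^2r/\sqrt n$ is bounded away from zero, so $r\to\infty$ as well. By Lemma A.3, the deterministic term in Model I is $-\{1/6+o(1)\}\Pi_n'+o(1)$. This also stays away from zero. □

### A.5. Proof of Theorem 3

By (11), $\|\hat\theta-\theta_0\|_\infty=\tilde O(e_n)$. Thus (A.5) gives $|\hat\theta_j|>\upsilon$ for all $j\in\mathcal A$. For $\theta$ sufficiently close to $\hat\theta$, it follows that

$$P(\theta)-P(\hat\theta)\ge\tau\|\theta_{\mathcal A^c}\|_1/C .$$

By (13), (A.5) and continuity of the gradient, we also have

$$Q_n(\theta)-Q_n(\theta_{\mathcal A},0)\ge-\tau\|\theta_{\mathcal A^c}\|_1/(2C).$$

Together with strict local minimality on $\{\theta_{\mathcal A^c}=0\}$, these inequalities prove (i) for the full sample. Replacing $n$ by $n/l$ changes the conditions only by constant factors, so all arguments apply to each segment. Part (ii) follows from Theorems 1 and 2.

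For (iii), apply (2) to each segment. The vectors $b_i$ are the same for all segments, and the segment means of $g_t$ average to $\bar g$. Hence $\hat\theta_{[l]}$ satisfies (2) with $b_i$ replaced by $l^{i+1}b_i$.

The sum $\sum_{l=1}^M(-1)^{l-1}\binom Ml l^k$ equals one for $k=0$ and zero for $1\le k<M$. So the linear term is preserved, and the remaining deterministic term is

$$O\big(rn^{-1/2}\delta^{2(M-1)}\big)=O(n^{1/2-M\varepsilon})=o(1).$$

Finally, $\hat\theta^{(M)}$ vanishes off $\mathcal A$ and is within $\tilde O(e_n)$ of $\theta_0$ in each coordinate. Its support is therefore $\mathcal A$. □

### A.6. Proof of Theorem 4

Here $\partial_l$ denotes differentiation in $\theta_l$, and $G_l=\mathrm E\partial_lg_t(\theta_0)$. Let $\mathcal M=\{\theta:\|\theta-\theta_0\|_1\le n^{-\varepsilon/4}\}$, and let $u$ range over the columns of $G$ and the rows of $\Lambda$. We use four facts.

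(a) The variables $u^\top m_t(\theta_0)$ and $u^\top\{\partial_lm_t(\theta_0)-G_l\}$ are $\tilde O(h^{-1/2})$, and their averages are $\tilde O(n^{-1/2})$. This follows from Lemmas A.1(i) and A.2(i).

(b) Uniformly on $\mathcal M$, the first and second partial derivatives of $u^\top m_t(\theta)$ are $\tilde O(1)$, and those of $\hat\mu^\top m_t(\theta)$ are $\tilde O(\delta)$. To see this, expand at $\theta_0$ to a high fixed order. The polynomially many vectors $\partial_{l_1}\cdots\partial_{l_k}m_t(\theta_0)$ are regular. Their inner products with $u$ are thus $\tilde O(1)$, and those with $\tilde\mu$ are $\tilde O(\delta)$ by Lemma A.2(ii). By (A.6)(i), the remainder and the effect of replacing $\tilde\mu$ by $\hat\mu$ are negligible.

(c) For any $\theta$ and any vector $u'$, with $\psi_t=u'^\top m_t(\theta)$ not all zero, we have $Q_n(\theta)\ge\bar\psi^2/(C\max_t\psi_t^2)$. Indeed, choose $c\le1/2$ such that $\rho(v)\ge v-v^2$ for $|v|\le c$, and take $\lambda=c\,\bar\psi\,u'/\max_t\psi_t^2$.

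(d) We have $Q_n(\hat\theta)=\tilde O(\delta^2)$. With $\hat v_t=v_t(\hat\phi)$, the first-order condition gives $\sum_t\hat v_t\rho'(\hat v_t)=0$. Now use (10) and $\rho(v)-v\rho'(v)=O(v^2)$.

Let $\theta$ satisfy $Q_n(\theta)+P(\theta)\le Q_n(\hat\theta)+P(\hat\theta)$. We show that $\theta=\hat\theta$; all bounds are uniform over such $\theta$. Put

$$\Delta=\theta-\theta_0,\qquad x=\|\Delta_{\mathcal A}\|_\infty,\qquad y=\|\theta_{\mathcal A^c}\|_1 .$$

*Step 1: $x<d_n$.* We have $P(\hat\theta)=P(\theta_0)\ge\tau\upsilon/C\ge n^{2\varepsilon}\delta^2/C$. Since $Q_n\ge0$, fact (d) gives $P(\theta)\le2P(\theta_0)$.

Suppose that $\theta\in\Theta_n$. By (A.6)(ii), $u(\theta)^\top g_t(\theta)=\tilde O(1)$. Therefore $u(\theta)^\top\{\bar m(\theta)-\bar g(\theta)\}=\tilde O(h/n)$, and $u(\theta)^\top\bar m(\theta)\ge\omega_n/2$. Facts (c) and (d) now give $\omega_n^2=\tilde O\{P(\theta_0)+\delta^2\}$, contradicting (A.6)(ii).

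*Step 2: localization.* By Step 1, the active coordinates of $\theta$ and $\hat\theta$ carry the same penalty. Hence

$$Q_n(\theta)+\sum_{l\notin\mathcal A}p_\tau(|\theta_l|)=\tilde O(\delta^2).$$

No inactive coordinate can exceed $\upsilon$ in absolute value, and so

$$y=\tilde O(\delta^2/\tau)=\tilde O(n^{-\varepsilon}\sqrt{r/n}). \tag{16}$$

Suppose that $x\ge n^{c\eta}\sqrt{r/n}$ for a large absolute constant $c$. Then $\|\Delta\|_1\le2sx$, so $\theta\in\mathcal M$ and $\|\Delta\|_1^2\le4n^{-\varepsilon}x$. Choose a signed row $u$ of $\Lambda$ with $u^\top G\Delta_{\mathcal A}=x$. By (a) and (b),

$$u^\top\bar m(\theta)=x+\tilde O(y+n^{-1/2}+\|\Delta\|_1^2)\ge x/2,\qquad u^\top m_t(\theta)=\tilde O(x+h^{-1/2}).$$

Fact (c) gives $\min(1,hx^2)=\tilde O(\delta^2)$. So in every case $x=\tilde O(\sqrt{r/n})$. Both $\theta$ and $\hat\theta$ therefore lie within $\ell_1$-distance $\tilde O(s\sqrt{r/n})$ of $\theta_0$, and belong to $\mathcal M$.

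*Step 3: uniqueness.* Put $f=\theta-\hat\theta$, $z=\sqrt h\|f\|_1=\tilde O(s\delta)$, and

$$\nu=\sqrt h\,Gf_{\mathcal A}/4,\qquad\psi_t=\xi_t(\theta)-\xi_t(\hat\theta),\qquad w_t=\nu^\top\xi_t(\hat\theta)+\hat\mu^\top\psi_t+\nu^\top\psi_t .$$

Then $(\hat\mu+\nu)^\top\xi_t(\theta)=\hat v_t+w_t$. By (a) and (b), $\nu^\top\xi_t=\tilde O(z)$ and $w_t-\nu^\top\xi_t=\tilde O(s\delta z)$. In particular $\max_t|w_t|\to0$, so this multiplier is feasible and

$$Q_n(\theta)-Q_n(\hat\theta)\ge\frac1n\sum_t\rho'(\hat v_t)w_t-\frac1n\sum_tw_t^2 .$$

Lemma A.2(ii) gives $\|n^{-1}\sum_t\xi_t\xi_t^\top-I\|=\tilde O(\delta)$. Hence $n^{-1}\sum_tw_t^2\le3\|\nu\|^2+\tilde O(s^2\delta^2z^2)$.

Consider the three parts of $w_t$ in the linear term. The first contributes zero, by the first-order condition for $\hat\mu$. By (b), the second contributes $\nabla Q_n(\hat\theta)^\top f+\tilde O(\delta z^2)$, and $|\nabla Q_n(\hat\theta)^\top f|=o(\tau)y$ by (13). By (a), (b) and (10), the third contributes

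$$\sqrt h\,\nu^\top\sum_lG_lf_l+\tilde O\{(\delta+s\sqrt{r/n})z^2\},$$

whose first term is at least $4\|\nu\|^2-C\sqrt h\|\nu\|y\ge\frac72\|\nu\|^2-Chy^2$.

Condition (A.6)(i) gives $s(\delta+s\sqrt{r/n}+s^2\delta^2)=O(n^{-\varepsilon/2})$. Collecting terms,

$$Q_n(\theta)-Q_n(\hat\theta)\ge\tfrac12\|\nu\|^2-Chy^2-o(\tau)y-o(1/s)z^2 .$$

Now $\|\nu\|^2\ge h\|f_{\mathcal A}\|^2/C$ and $z^2\le2hs\|f_{\mathcal A}\|^2+2hy^2$. Also $hy=o(\tau)$ by (16), and $P(\theta)-P(\hat\theta)\ge\tau y/C$. Consequently,

$$0\ge Q_n(\theta)+P(\theta)-Q_n(\hat\theta)-P(\hat\theta)\ge(h\|f_{\mathcal A}\|^2+\tau y)/C ,$$

which forces $\theta=\hat\theta$. □
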